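# On the Convergence Rate of Norm-Dependent Gradient Descent for Over-Parameterized Two-Layer ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-parameterization helps gradient methods find global minima, but its effect on their speed is less well understood. We study the norm-dependent gradient descent that Akiyama and Suzuki (2021) proposed for sparsely regularized two-layer ReLU networks, and for which they stated linear convergence. Under their assumptions, we prove matching upper and lower bounds on its learning curve. With $M$ neurons in dimension $d$, the optimality gap at time $t$ has order $1/t$ until $t=M^{2/d}$, and then order $M^{3/d}t^{-5/2}$ until $t=M^{3/d}/\mathrm{polylog}\,M$. The number of surviving neurons has order $M^{1/d}$. Thus no linear convergence bound holds uniformly in the width. We also show that a small change of one initial neuron makes the gap decay as $t^{-3/2}$ forever. The main tool is a count of the neurons near the surface that separates survival from extinction.

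## 1. Introduction

Neural networks are usually trained with many more neurons than the target requires. The teacher-student setting allows a precise study of what happens to the surplus. With a sparse regularizer, one expects the redundant neurons to vanish or merge, and the optimization to become fast once they have done so.

Akiyama and Suzuki (2021) formalized this picture for two-layer ReLU networks. Their method starts from output weights $\pm2/M$ and gives each neuron a norm-dependent step size with scale $\alpha$. Their Theorem 4.8 concerns small $\alpha$, width $M\ge C_M\exp(\alpha^{-2})/\alpha$, and initial directions close to uniform in the $W_\infty$ distance. It states that the regularized risk satisfies
$$J(\nu_k)-J^*\le (J(\nu_0)-J^*)(1-\kappa_0)^{k-k_0}\qquad(k\ge k_0).\tag{1}$$
The statement chooses $\kappa_0$ before $M$, and the proof ends the exploration phase within $\alpha^{-2}$ iterations.

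In this paper, we ask how strong a convergence guarantee for this method can be. Our results apply to every data set satisfying the assumptions of that theorem, with the original initialization and discrete updates. The contributions are as follows.

- We determine the learning curve up to constant factors until time $M^{3/d}/(\log M)^{2d}$. It consists of two power laws, with exponents $1$ and $5/2$. Consequently, (1) forces $k_0+1/\kappa_0\ge\alpha^{-1}M^{3/d-o(1)}$.
- We prove global convergence under conditions $\alpha\le\alpha_0$ and $M\ge M_0$ that do not couple the width to the step size. The number of neurons that keep a nonzero weight is $\Theta(M^{1/d})$.
- We construct initializations satisfying the $W_\infty$ condition for which the gap is $\Theta(k^{-3/2})$. For them, (1) fails for every $k_0$ and $\kappa_0>0$.

### 1.1. Other Related Works

**Optimization on measures.** Chizat (2022a) proved local linear convergence of conic particle gradient descent, at a rate independent of the number of particles. Giard et al. (2026) give a recent local linear convergence result for Gaussian mixtures. Chizat points out that his analysis needs position updates that do not depend on the mass of a particle. The norm-dependent method lacks this property, and we quantify the consequence.

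For multiplicative updates with fixed positions, Chizat (2022b) proved an $O(\log k/k)$ bound and gave lower bounds. That work is the closest precedent for our first phase. Our second phase is caused by the motion of the neurons and has no counterpart there.

**Effects of over-parameterization.** Xu and Du (2023) proved a $\Theta(k^{-3})$ rate for learning one ReLU neuron with several, using the unregularized population loss. In their problem, splitting a neuron has no quadratic cost. Here the regularizer does impose such a cost, and the slowdown comes from neurons too light to move. Ma et al. (2020) observed experimentally that neurons with decaying output weights almost stop moving.

### 1.2. Notations

We write $|\cdot|$ for the Euclidean norm and $\sigma(u)=\max\{u,0\}$. The positive constants $c,C$, and those implicit in $O$, $\lesssim$ and $\asymp$, may depend on $d$, the data and $\lambda$. They do not depend on $M$, $\alpha$ or $k$.

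## 2. Problem Settings

Fix $d\ge2$, $\lambda>0$, and data $(x_i,y_i)_{i=1}^n$ with $|x_i|\le1$. The objective is
$$F(\Theta)=\frac1{2n}\sum_{i=1}^n\Big(y_i-\sum_{j=1}^Ma_j\sigma(w_j\cdot x_i)\Big)^2+\lambda\sum_{j=1}^M|a_j||w_j|.$$
For a signed measure $\nu$ on $\mathbb S^{d-1}$, put $f(x;\nu)=\int\sigma(\theta\cdot x)\,d\nu(\theta)$ and
$$J(\nu)=\frac1{2n}\sum_i(y_i-f(x_i;\nu))^2+\lambda\|\nu\|_{\rm TV},\qquad J^*=\min J.$$

**Norm-dependent gradient descent.** Let $M$ be even. Half of the $a_{j,0}$ equal $2/M$ and half equal $-2/M$. The $w_{j,0}$ are independent and uniform on the sphere. The update is
$$(a_{j,k+1},w_{j,k+1})=(a_{j,k},w_{j,k})-\alpha\frac{|a_{j,k}||w_{j,k}|}{a_{j,k}^2+|w_{j,k}|^2}\nabla_{(a_j,w_j)}F(\Theta_k).$$
The trajectories considered below never meet a point of non-differentiability. We call $r_{j,k}=|a_{j,k}||w_{j,k}|$ the *mass* of neuron $j$.

**Assumption 2.1.** $J$ has a minimizer $\nu^*=\sum_{l=1}^{m^*}s_l^*r_l^*\delta_{\theta_l^*}$, with $m^*\ge1$, $s_l^*=\pm1$ and $r_l^*>0$, such that:

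1. $\theta_l^*\cdot x_i\ne0$ for all $l,i$.
2. The vectors $(\sigma(\theta_l^*\cdot x_i))_{i=1}^n$, $l\le m^*$, are linearly independent.
3. $\big|\frac1n\sum_i(y_i-f(x_i;\nu^*))\sigma(\theta\cdot x_i)\big|<\lambda$ for every unit vector $\theta\notin\{\theta_l^*\}_l$.

These are Assumptions 4.1 and 4.3–4.5 of Akiyama and Suzuki; uniqueness of $\nu^*$ follows from items 2 and 3. Their further assumption that $F(\Theta_k)$ stays bounded will be proved. Appendix C gives a self-contained teacher-student example.

**Proposition 2.2.** Let the $x_i$ be independent and uniform on the sphere, and let $y_i=\sigma(\theta^\circ\cdot x_i)$ with $|\theta^\circ|=1$. With probability tending to one as $n\to\infty$, Assumption 2.1 holds for all sufficiently small $\lambda$.

We state our results for $\Delta_k=F(\Theta_k)-J^*$. The measure representation $\nu_k=\sum_ja_{j,k}|w_{j,k}|\delta_{w_{j,k}/|w_{j,k}|}$ will satisfy $0\le F(\Theta_k)-J(\nu_k)\lesssim e^{-c\alpha k}$, so the conclusions about (1) do not depend on this choice.

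## 3. Learning Curve under Random Initialization

### 3.1. Main Result 1: Matching Upper and Lower Bounds

**Theorem 3.1.** Under Assumption 2.1, there are $\alpha_0,M_0,C>0$ with the following property. Let $M\ge M_0$. With probability at least $1-CM^{-1/2}$, the following statements hold for every $0<\alpha\le\alpha_0$, where $t=1+\alpha k$.

1. **Selection.** If $t\le M^{2/d}$, then $\Delta_k\asymp t^{-1}$.
2. **Separation.** If $M^{2/d}\le t\le M^{3/d}/(\log M)^{2d}$, then
$$\Delta_k\asymp M^{3/d}\,t^{-5/2}.$$
3. **Global convergence.** At all later times, $\Delta_k\lesssim(\log M)^{2d}\,t^{-3/2}$.
4. **Surviving width.** Every mass is at most $CM^{-1/d}$ at all times. At least $M^{1/d}/C$ neurons have $\liminf_k r_{j,k}\ge M^{-1/d}/C$, and all but $CM^{1/d}$ neurons have $r_{j,k}\to0$.

The proof is in Appendix A. At the end of the second phase, the gap is still at least $cM^{-9/(2d)}$. Substituting this into (1) and taking logarithms gives the following.

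**Corollary 3.2.** On the event of Theorem 3.1, any $k_0$ and $\kappa_0$ for which (1) holds satisfy
$$k_0+\frac1{\kappa_0}\gtrsim\frac{M^{3/d}}{\alpha(\log M)^{2d+1}}.$$
At the prescribed width $M\ge C_M\exp(\alpha^{-2})/\alpha$, this is at least $\exp\big((3/d-o(1))\alpha^{-2}\big)$ as $\alpha\to0$.

**Proof Strategy: Undecided Neurons.** We first explain the exponents informally. A neuron of mass $r$ at a small distance $u$ from an optimal direction loses mass at relative rate about $u^2$. It approaches that direction at relative rate about $r^2$.

Initially the neurons hardly move. At time $t$, the mass is shared by the $Mt^{-(d-1)/2}$ neurons within distance $t^{-1/2}$ of the optimal directions. Motion begins when $tr^2\asymp1$. This happens at $t=N^2$, where $N=M^{1/d}$, and about $N$ neurons then remain.

Each of these either reaches its optimal direction or loses its mass first. The outcome is governed by the sign of the nearly conserved quantity $r^2-u^2/2$. A fraction $N^2/t$ is still undecided at time $t$, and these neurons have $r\asymp u\asymp t^{-1/2}$. Their contribution to the gap is
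$$N\cdot(N^2/t)\cdot ru^2\asymp N^3t^{-5/2}.$$

The difficulty is that the surface separating the two outcomes depends on all the neurons. We show that it is analytic and that the relevant coordinate crosses it transversally. Polynomial approximation then allows a uniform count of nearby neurons.

## 4. Failure of Linear Convergence

### 4.1. Main Result 2: An Initialization with Rate $k^{-3/2}$

One neuron that remains undecided is enough to prevent linear convergence.

**Theorem 4.1.** Under Assumption 2.1, let $M\ge M_0$. With probability at least $1-CM^{-1/2}$, for every $0<\alpha\le\alpha_0$ one can move a single initial direction by $O(M^{-1/d})$ so that the conclusions of Theorem 3.1 still hold and
$$c\le\liminf_{k\to\infty}(\alpha k)^{3/2}\Delta_k\le\limsup_{k\to\infty}(\alpha k)^{3/2}\Delta_k\le C(\log M)^{2d}.$$

The proof is in Appendix B. The modification changes the $W_\infty$ distances to the uniform distribution by $O(M^{-1/d})$, so they still tend to zero in probability. Hence the $W_\infty$ condition in Theorem 4.8 of Akiyama and Suzuki does not imply (1), even if $k_0$ and $\kappa_0$ may depend on the initialization.

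The step of their proof that fails is the sharpness inequality, which bounds the squared gradient below by a multiple of the gap. An undecided neuron contributes about $ru^2$ to the gap but only $ru^2(u^2+r^2)$ to the squared gradient.

## 5. Conclusion

We have shown that norm-dependent gradient descent follows two power laws for a time that grows polynomially with the width, and that it retains $\Theta(M^{1/d})$ neurons. The eventual exponent $3/2$ is optimal over the class of initializations in Definition A.1.

The results concern large width for fixed data and dimension. We do not claim that the initializations of Theorem 4.1 have positive probability. Whether a typical run becomes linearly convergent at time about $M^{3/d}$ remains open.

## References

- Akiyama, S. and Suzuki, T. On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. *ICML*, 2021.
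- Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- Chizat, L. Sparse optimization on measures with over-parameterized gradient descent. *Mathematical Programming*, 2022a.
- Chizat, L. Convergence rates of gradient methods for convex optimization in the space of measures. *Open Journal of Mathematical Optimization*, 2022b.
- Daniels, H. E. The statistical theory of the strength of bundles of threads. I. *Proc. Royal Society A*, 1945.
- Giard, R., De Castro, Y., Denis, R., and Marteau, C. Riemannian gradient descent for Gaussian mixture models with unknown diagonal covariances. arXiv:2609.30220, 2026.
- Ma, C., Wu, L., and E, W. The quenching-activation behavior of the gradient descent dynamics for two-layer neural network models. arXiv:2006.14450, 2020.
- Xu, W. and Du, S. S. Over-parameterization exponentially slows down gradient descent for learning a single neuron. *COLT*, 2023.

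## A. Proof of Theorem 3.1

### A.1. Preliminaries

Put $D=d-1$, $N=M^{1/d}$ and $h=\alpha\lambda$. Throughout, $h$ is small and $M$ is large. We use the time $t=1+hk\asymp1+\alpha k$ and regard sequences as step functions of $t$. A superscript $+$ denotes the next iterate.

Equip $\mathbb R^n$ with the inner product $\langle f,f'\rangle=(n\lambda)^{-1}\sum_if_if_i'$ and its norm $\|\cdot\|$. Let $Y$, $f^*$ and $f$ be the vectors of labels, optimal outputs and current outputs. Put $e=f^*-f$ and $\phi_s(w)=s(\sigma(w\cdot x_i))_i$.

For a neuron of sign $s$, let $a$ now denote the absolute output weight, and set
$$W=|w|,\quad\theta=w/W,\quad r=aW,\quad\zeta=a/W,\quad b=\zeta^2/(1+\zeta^2).$$
Let $v$ be the gradient of $\langle Y-f,\phi_s(\cdot)\rangle$ at $\theta$, and let $G=1-\theta\cdot v$. Define $G^*$ in the same way with $f^*$ in place of $f$. By optimality and Assumption 2.1, $G^*\ge0$, with equality exactly at the pairs $(s_l^*,\theta_l^*)$. The update is
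$$a^+=a\big(1-h(1-b)G\big),\qquad w^+=w-hbW(\theta-v).\tag{2}$$
Expanding the square in $F$ gives
$$E:=\Delta_k/\lambda=\sum_jr_jG_j^*+\tfrac12\|e\|^2.$$
We also define
$$\mathcal D=\sum_jr_j\big[(1-b_j)G_j^2+b_j|\theta_j-v_j|^2\big]\ \ge\ \sum_jr_jG_j^2.$$

**Local coordinates.** Near $\theta_l^*$, write $\theta=(\theta_l^*+u)/\sqrt{1+|u|^2}$ with $u\perp\theta_l^*$. Fix a small $\delta$ such that the caps $|u|\le2\delta$ are disjoint and meet no hyperplane $x_i^\perp$. The *cluster* $\mathcal C_l$ consists of the neurons of sign $s_l^*$ with $|u_0|\le\delta$. All other neurons are *far*.

By compactness, far neurons initially have $G^*\ge2c_0$ for some $c_0>0$. We call a configuration *localized* if cluster neurons have $|u|\le2\delta$ and far neurons have $G^*\ge c_0$.

On the $l$-th cap, $\phi_{s_l^*}$ is a linear map $A_l$. Optimality gives $A_l^*(Y-f^*)=\theta_l^*$, where $A_l^*$ is the adjoint. Thus all neurons of the cluster see the same vector
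$$v_l=\theta_l^*+A_l^*e=(1-g_l)\theta_l^*+p_l,\qquad p_l\perp\theta_l^*,$$
where $g_l=-\langle e,A_l\theta_l^*\rangle$ and $|g_l|+|p_l|\lesssim\|e\|$. Dropping the index $l$, we have
$$G=1-\frac{1-g+u\cdot p}{\sqrt{1+u\cdot u}},\qquad u^+=u-\frac{hb\,((1-g)u-p)}{(1-hb)(1+u\cdot u)^{-1/2}+hb(1-g)}.\tag{3}$$
Given $(g,p)$, the recursion for $(\zeta,u)$ is closed and extends holomorphically to small complex $(\zeta,u)$. For bounded $\|e\|$, Taylor expansion gives
$$\log\frac{\zeta^+}{\zeta}=\log(1-hg)-\frac h2u\cdot u+\frac{h\,u\cdot p}{1-hg}+hO\big(|u|^4+|u|^2\|e\|+|\zeta|^2(|u|^2+|g|+|p|^2)\big),\tag{4}$$
$$u^+-u=-h\zeta^2(u-p)+h|\zeta|^2\,O\big(|u||g|+(|u|+|p|)(|u|^2+|\zeta|^2)\big).\tag{5}$$
The constants in (4) and (5) do not depend on $\delta$.

**Definition A.1.** Let $L=(\log M)^{2d-1/2}$. An initialization is *regular* if:

- (R1) $|\theta_{j,0}\cdot x_i|\ge M^{-3/2}$ for all $i,j$.
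- (R2) For each $l$ and each subset $A$ of $\{|u|\le\delta\}$ cut out by at most $2d$ polynomial inequalities of degree at most $(\log M)^2$,
$$\big|\#\{j\in\mathcal C_l:u_{j,0}\in A\}-\mu(A)\big|\le\sqrt{L\mu(A)}+L.$$

Here $\mu$ is the expected count under random initialization. Its density is $c_dM(1+|u|^2)^{-d/2}$.

**Lemma A.2.** With probability at least $1-CM^{-1/2}$, the initialization is regular, even with $L/4$ in place of $L$.

Moreover, let $\gamma=1/(10D)$, and suppose that $|\psi(y)|+|\nabla\psi(y)|\lesssim e^{-c|y|^2}$, $1\le t\le N^2$ and $|\xi|\lesssim\sqrt{\log2t}$. Then every regular initialization satisfies
$$\sum_{j\in\mathcal C_l}\psi(\sqrt t\,u_{j,0}-\xi)=c_dMt^{-D/2}\Big(\int\psi+O(t^{-\gamma})\Big).\tag{6}$$

*Proof.* A union bound gives (R1). For (R2), we use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a class of VC dimension $V$, they bound all count deviations by $C(\sqrt{\mu(A)V\log M}+V\log M)$, with probability at least $1-1/M$. Here $V\lesssim(\log M)^{2D}$, so $V\log M=o(L)$.

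For (6), partition the variable $\sqrt t\,u-\xi$ into cubes of side $t^{-1/(4D)}$. Each cube inside the cap has expected count $\asymp Mt^{-D/2-1/4}\ge N^{1/2}$. Its count therefore has relative error at most $N^{-1/5}\le t^{-\gamma}$. The oscillation of $\psi$ on the cubes, the variation of the density and the boundary of the cap each contribute $O(t^{-\gamma})$. ∎

From now on the initialization is regular, and the argument is deterministic. The next lemma is an analogue of Lemma 2.5 of Chizat (2022a).

**Lemma A.3 (Descent).** As long as no neuron changes its activation pattern,
$$E^+\le E-\tfrac h2\mathcal D,\qquad\sum r_j^+=\sum r_j-h\sum r_jG_j+O(h^2\mathcal D).$$
Also, signs are preserved, $\sum r_j\lesssim1$, $W_j\asymp1$, and $b_j\asymp\zeta_j^2\asymp r_j^2$.

*Proof.* The initial mass is $2$, so the initial objective is bounded. Inductively, the total mass, $\|e\|$ and all $|v_j|$ are bounded. In particular, $h|G_j|<1/2$. If the patterns do not change, then
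$$E^+-E=\sum_j\big[a_j^+(|w_j^+|-v_j\cdot w_j^+)-a_j(|w_j|-v_j\cdot w_j)\big]+\tfrac12\|f^+-f\|^2.$$
By (2), the sum is $-h\mathcal D+O(h^2\mathcal D)$. By Cauchy–Schwarz, $\|f^+-f\|^2\lesssim h^2\mathcal D$. This proves descent. Expanding $a^+W^+$ gives the mass identity.

Since $bW^2=(1-b)a^2\le r/2$, the first-order terms in the increment of $W^2-a^2$ cancel, and this increment is at most $h^2\mathcal D/2$ in absolute value. The increments sum to $O(h)$. Hence $1/2\le W^2-a^2\le2$, which gives the remaining claims. ∎

Let $m_l$ be the mass of $\mathcal C_l$ and $m_{\rm far}$ that of the far neurons. Let $z_l=\sum_{\mathcal C_l}r_j\theta_j^\perp$, where $\theta^\perp=u/\sqrt{1+|u|^2}$. When several clusters are involved, $g,p,z$ denote the concatenations over $l$.

**Lemma A.4.** There is a fixed positive semidefinite matrix $K$ such that localized configurations with bounded objective satisfy $|m_l-r_l^*|\lesssim\sqrt E$ and
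$$p=-Kz+O(|g|+m_{\rm far}),\qquad\|e\|\lesssim|z|+|g|+m_{\rm far},\qquad|g|^2\lesssim\mathcal D+E^2.\tag{7}$$

*Proof.* Since $G^*\asymp|u|^2$ on the caps, we have $m_{\rm far}+\sum r_j|u_j|^2\lesssim E$ and $|z|\lesssim\sqrt E$. Put $\tilde m_l=\sum_{\mathcal C_l}r_j\theta_j\cdot\theta_l^*=m_l+O(E)$. Then
$$e=\sum_l(r_l^*-\tilde m_l)A_l\theta_l^*-\sum_lA_lz_l+O(m_{\rm far}).$$
Linear independence gives the mass estimate.

Let $\Pi$ project onto the orthogonal complement of the vectors $A_l\theta_l^*$, and put $\mathcal Az=\Pi\sum_lA_lz_l$. Then $\|e-\Pi e\|\lesssim|g|$ and $\Pi e=-\mathcal Az+O(m_{\rm far})$. The first two claims in (7) follow with $K=\mathcal A^*\mathcal A$. Finally, $\sum_{\mathcal C_l}r_jG_j=r_l^*g_l+O(E)$, and the left side is $O(\sqrt{\mathcal D})$. ∎

While both lemmas apply, they give
$$\int_s^t|g|\lesssim\sqrt{tE(s)}+tE(s)\qquad(s\le t).\tag{8}$$

### A.2. Proof of Phase I

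Put $X(t)=\int_1^t\|e\|$ and $B_l(t)=\frac2M\prod_{k'<k}(1-hg_{l,k'})$.

**Proposition A.5.** There is $\tau_1\in(0,1)$ such that the following hold for $t\le t_1:=\tau_1N^2$. No pattern changes, and the configuration is localized. Far neurons have $\zeta\lesssim e^{-ct}/M$ and have moved by $O(M^{-2})$. Moreover,
$$E\asymp t^{-1},\qquad B_l\asymp t^{D/2}/M,\qquad X\lesssim\sqrt t\,\big(t^{-\gamma}+(t/N^2)^d\big),$$
and cluster neurons satisfy
$$\zeta\lesssim t^{D/2}M^{-1}e^{-t|u_0|^2/16},\qquad|u-u_0|\le\tfrac18(|u_0|+t^{-1/2}).$$

*Proof.* We use induction on the iteration. Assume that up to time $t$ no pattern has changed, and that
$$\zeta_j(s)\le C_0s^{D/2}/M\quad(s\le t),\qquad X(s)\le\sqrt s\quad(N\le s\le t).\tag{9}$$
Put $\Lambda=C_0^2(t/N^2)^d$. The constants below are independent of $C_0$ once $\Lambda$ is small and $M$ is large. We choose $C_0$ first, and then $\tau_1$ to make $\Lambda$ small.

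*Step 1: a formula for the masses.* Up to time $t$ we have $b\le\Lambda/t$. Thus every direction moves by $O(\Lambda)$, $\log W=O(\Lambda)$, and the configuration is localized. By (3), a cluster neuron satisfies
$$|u(s)-u_0|\lesssim\Lambda(|u_0|+X(t)/t)\qquad(s\le t).\tag{10}$$
Set $V_l=\int_1^tp_l/(1-hg_l)$. Summing (4) gives
$$\log\frac r{B_l}=-\frac t2|u_0|^2+u_0\cdot V_l+O\Big(t|u_0|^4+(1+X)|u_0|^2+\Lambda\big(1+t|u_0|^2+X^2/t\big)\Big).\tag{11}$$

*Step 2: a preliminary rate.* By (R2), at least $cMt^{-D/2}$ neurons of $\mathcal C_l$ have $|u_0|\le\delta/\sqrt t$. Their total mass is bounded, so (11) yields
$$\log(MB_l)\le\tfrac D2\log t+C(1+X/\sqrt t+\Lambda X^2/t).$$
Consider the mirror-descent potential $H=\sum_jr_j-\sum_lr_l^*\log(MB_l/2)$. We have the identity
$$\sum_jr_jG_j-\sum_lr_l^*g_l=E+\tfrac12\|e\|^2.$$
Lemma A.3 therefore gives $H^+-H\le-hE+Ch^2\mathcal D$. Let $Z=\int_1^tE$. Summing, and using $X^2/t\le2Z$, we obtain $Z\lesssim\log2t+\sqrt Z+\Lambda Z$. Hence
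$$Z\lesssim\log2t,\qquad E\lesssim\frac{\log2t}t,\qquad X\lesssim\sqrt{t\log2t},\qquad\int_1^t|g|\lesssim\log^22t.$$
The last bound follows from (8) on dyadic intervals.

Far neurons have $G\ge c_0-C\|e\|$, so $\zeta\lesssim e^{-ct}/M$. Their total displacement is $O(\int b)=O(M^{-2})$. By (R1), their patterns do not change in the next step. Cluster neurons remain in their caps.

*Step 3: the Gaussian profile.* Put $\varepsilon=t^{-\gamma}+\Lambda$. Then $\Lambda X^2/t\lesssim\varepsilon$. This follows from (9) if $t\ge N$, and from Step 2 otherwise.

Let $\bar y_j=\sqrt t(u_{j,0}-V_l/t)$. The error in (11) is at most
$$C\varepsilon(1+|\bar y_j|^2)+C'\min\{\delta^2|\bar y_j|^2,\ |\bar y_j|^4/t\},$$
where $C'$ does not depend on $\delta$. Since $\delta$ is small, for $t$ above a constant $t_0$ we obtain
$$r_j=B_l'\big(e^{-|\bar y_j|^2/2}+O(\varepsilon e^{-|\bar y_j|^2/8})\big),\qquad B_l'=B_le^{|V_l|^2/(2t)}.\tag{12}$$
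Lemma A.4 gives $m_l\asymp1$ for $t\ge t_0$. Thus (6) and (10) imply
$$B_l'\asymp t^{D/2}/M,\qquad z_l=m_lV_l/t+O(\varepsilon t^{-1/2}).\tag{13}$$
For $t\le t_0$, (13) and $\zeta_j\lesssim1/M$ are immediate. In particular, the first bound in (9) holds with $C_0/2$ if $C_0$ is large.

*Step 4: centering.* Let $U=-\int_1^tK^{1/2}z$. By (7) and Step 2, $V=K^{1/2}U+O(\log^22t)$. Hence (13) gives
$$U^+=\big(I-hK^{1/2}\operatorname{diag}(m_l/t)K^{1/2}\big)U+O(h\varepsilon t^{-1/2}).$$
The matrix has norm at most one, so $|U|+|V|\lesssim\varepsilon\sqrt t$. It follows that $|z|\lesssim\varepsilon t^{-1/2}$ and, by (7), $X\lesssim\varepsilon\sqrt t$. Thus $X\le\sqrt t/2$ for $t\ge N/2$. One step at most doubles $\zeta$ and increases $X$ by $O(h)$, so the induction closes.

Equations (6), (10) and (12) now give $\sum r_jG_j^*\asymp1/t$ for $t\ge t_0$. Also, (7) and descent give $\int_{t/2}^t\|e\|^2\lesssim1$. Since $E$ is decreasing, $E\asymp1/t$. The remaining claims follow from (10), (12) and (13). ∎

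### A.3. Confinement after Phase I

Fix a large constant $R$. Call a cluster neuron *inner* if $|u_0|\le R/N$, and *outer* if $|u_0|\ge R/N$. By (R2), there are $O(N)$ inner neurons.

**Proposition A.6.** For all $t\ge t_1$, no pattern changes, and:

1. Far neurons have $\zeta\lesssim e^{-ct}/M$.
2. Outer neurons have $\zeta\lesssim N^{-1}e^{-t|u_0|^2/20}$ and $|u-u_0|\le|u_0|/2$.
3. Inner neurons have $\zeta+|u|\lesssim1/N$.

There is a constant $C_1$ such that, with $\mathsf n(t)=\#\{j\text{ inner}:\zeta_j^2+|u_j|^2\le C_1/t\}$,
$$t^4E(t)\lesssim N^6+\int_{t_1}^ts^{3/2}(\mathsf n(s)+1)\,ds.\tag{14}$$
In particular, $E\lesssim Nt^{-3/2}$.

*Proof.* We again argue by induction. Descent and (8) give $E\lesssim N^{-2}$ and $\int_{t_1}^t|g|\lesssim t/N^2$, with constants independent of $R$. Far neurons have $G\ge c_0/2$, so their decay and displacement bounds persist.

An outer neuron has $|u-u_0|\le|u_0|/4$ at time $t_1$. While $|u-u_0|\le|u_0|/2$, equation (3) gives $G\ge|u_0|^2/10-|g|$. For large $R$, this proves the stated decay. Its further displacement is
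$$O\Big(|u_0|\int_{t_1}^t b\Big)=O(|u_0|/R^2),$$
so the displacement condition persists.

For an inner neuron, (3) expresses $u^+$ as a convex combination of $u$ and $p/(1-g)$. Thus $|u|\lesssim1/N$. The configuration therefore stays localized, and no pattern changes.

We next bound $E$ by $\mathcal D$. For $j\in\mathcal C_l$, put $\chi_j=\big|\theta_j-v_l/|v_l|\big|^2$ and $\tilde g_l=1-|v_l|=g_l+O(E)$. Then
$$G_j=\tilde g_l+\tfrac12|v_l|\chi_j,\qquad|\theta_j-v_l|^2=\tilde g_l^2+|v_l|\chi_j.$$
Summing over all clusters, and using (7) and $K\succeq0$, we have
$$\sum r_j|\theta_j-v_l|^2\ge\sum r_j|\theta_j^\perp|^2-2z\cdot p\ge\tfrac12\sum r_j|\theta_j^\perp|^2-C(|g|^2+m_{\rm far}).$$
Another use of (7) gives
$$E\lesssim\sum r_j\chi_j+\mathcal D+e^{-ct}.$$

Let $0<s\le N^{-2}$. We claim that the neurons with $\zeta_j^2+\chi_j\ge s$ contribute $O(\mathcal D/s)$ to the last sum. There are three cases.

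- If $\zeta_j^2\ge s/2$, then $r_j\chi_j\lesssim r_jb_j|\theta_j-v_l|^2/s$.
- If $\chi_j\ge\max\{s/2,8|\tilde g_l|\}$, then $r_j\chi_j\lesssim r_jG_j^2/s$.
- The remaining neurons of $\mathcal C_l$ contribute $O(|\tilde g_l|)$ in total. They exist only if $|\tilde g_l|>s/16$.

For the last case, note that the outer mass is $O(EN^2/R^2)=O(R^{-2})$. Since $m_l=r_l^*+o(1)$ and there are $O(N)$ inner neurons, those with $r_j\ge c/N$ carry mass at least $c$ in each cluster. Each of them has $|G_j|\ge|\tilde g_l|/2$ or $\chi_j\gtrsim|\tilde g_l|$. Therefore
$$\mathcal D\gtrsim\min\{\tilde g_l^2,N^{-2}|\tilde g_l|\}\gtrsim s|\tilde g_l|,$$
which proves the claim. Consequently,
$$E\le C_2\big(\mathcal D/s+s^{3/2}\#\{j:\zeta_j^2+\chi_j<s\}+e^{-ct}\big).$$
Outer neurons have $\chi_j\ge N^{-2}$, so only inner neurons are counted. For $t\ge8C_2N^2$, choose $s=8C_2/t$. Descent gives
$$E^+\le(1-4h/t)E+Cht^{-5/2}\big(\#\{j:\zeta_j^2+\chi_j<8C_2/t\}+1\big).$$
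Multiply by $(t+h)^4$ and sum. Bounding the count by $CN$ gives $E\lesssim Nt^{-3/2}$. Hence $|p|^2\lesssim1/t$, so the count is at most $\mathsf n(t)$ for a suitable $C_1$. This proves (14).

Finally, (8) on dyadic intervals gives $\int_{t_1}^\infty(|g|+E)\lesssim1$. Since $G_j\ge\tilde g_l\ge-|g|-CE$, each output weight grows by at most a constant factor after $t_1$. Thus $\zeta\lesssim1/N$. ∎

### A.4. The Scaling Limit

From now on we use the rescaled time $\tau=t/N^2$, and **we write $u,p,g$ for $Nu,Np,N^2g$**. Put
$$\rho=N^2\zeta^2,\qquad q=\tfrac12u\cdot u.$$
The *label* $y$ of a neuron is its rescaled initial position. For $\tau\ge\tau_1$, Proposition A.6 and (8) give
$$|p(\tau)|\lesssim\tau^{-3/4},\qquad\int_\tau^\infty(|g|+|p|^2)\lesssim\tau^{-1/4}.\tag{15}$$
Let a dot denote the forward difference quotient, with step $h/N^2$. For bounded $(\rho,u)$ and $\tau\ge\tau_1$, equations (4) and (5) become
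$$\begin{aligned}\dot\rho&=-2\rho(q-u\cdot p+g)+O\big(\varepsilon'|\rho|(|u|^2+|p|^2+|g|)\big),\\ \dot u&=-\rho(u-p)+O\big(\varepsilon'|\rho|(|u|+|p|)\big),\end{aligned}\tag{16}$$
where $\varepsilon'=N^{-1}\tau^{-1/2}+N^{-2}(|\rho|+|u|^2)$.

A *test neuron* follows the exact recursion for $(\zeta,u)$, driven by the fields $(g_l,p_l)$ of the actual run. It starts from $\zeta=2/M$ and any label $y\in\mathbb C^D$. Its state is holomorphic in $y$. Actual cluster neurons are test neurons.

**Lemma A.7.** Every sequence of runs with regular initializations, $\alpha\le\alpha_0$ and $M\to\infty$ has a subsequence with the following property. For each $T$ and each real ball, the test neurons converge uniformly for $\tau\le T$ and $y$ in a complex neighborhood of the ball. For real $y\neq0$, the limit is radial, $u$ is a positive multiple of $y$, and
$$\rho'=-2\rho(q+g),\qquad q'=-2\rho q,\qquad\partial_{|y|}\rho\le0<\partial_{|y|}q.\tag{17}$$
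The limiting $g$ satisfies (15).

*Proof. Step 1: compactness.* By (7) and descent, the rescaled $g$ is bounded in $L^2_{\rm loc}(0,\infty)$. Also $|p|\lesssim\tau^{-1/2}$. Pass to a subsequence along which both converge weakly and each $NB_l(t_1)$ converges. By the product formula for $B_l$ and Proposition A.5, $NB_l(N^2\tau)$ then converges uniformly on bounded intervals to a function $\beta_l(\tau)$.

Fix $T$, and allow constants in this proof to depend on it. Proposition A.5 gives, for the limits,
$$\beta_l\asymp\tau^{D/2},\qquad P(\tau):=\int_0^\tau|p|\lesssim\tau^{d+1/2}.$$
In particular, $\int_0^T|p|^2<\infty$. Consider the system
$$\sqrt\rho=\beta_l\exp\Big(-\int_0^\tau(q-u\cdot p_l)\Big),\qquad u=y-\int_0^\tau\rho\,(u-p_l).\tag{18}$$
For real $y$, we have $u\cdot p_l\le q/2+|p_l|^2$. Hence the solution exists on $[0,T]$ and $\rho\lesssim\tau^D$. The second equation then gives $q\ge c|y|^2-C$, so
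$$\rho\lesssim\tau^De^{-c\tau|y|^2}.$$

In the variables $\log(\zeta/B_l)$ and $u$, equations (4) and (5) form an Euler scheme for (18). For bounded states, its remainders sum to $O(N^{-1}\log N)$. The scheme is affine in $p$, and $p$ converges weakly under the integrable bound $C\tau^{-1/2}$. Gronwall's inequality gives the asserted uniform convergence, including for complex labels sufficiently near a real ball.

For bounded labels, (2) also gives $\log W=O(1/N)$. By (R2), the measure $N^{-1}\sum_{\mathcal C_l}\delta_{y_j}$ converges locally to $c_d\,dy$. The Gaussian bounds of Propositions A.5 and A.6 control the tails. Thus (7) passes to the limit as
$$p=-K\bar z,\qquad\bar z_l=c_d\int\sqrt\rho\,u\,dy.\tag{19}$$

*Step 2: the limiting $p$ vanishes.* Let $(\rho^0,u^0)$ solve (18) with the same $\beta_l$ and with $p=0$. This solution is radial and obeys the same Gaussian bound.

Put $\ell=\frac12\log(\rho/\rho^0)$, $\vartheta(\tau)=\sup_{s\le\tau}|u-u^0|$ and $\hat y=|y|+\tau^{-1/2}$. Then $|\ell|\lesssim\hat y(\tau\vartheta+P)$. Moreover,
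$$(u-u^0)'=-\rho(u-u^0)+\rho p_l-(\rho-\rho^0)u^0.$$
Use $|\rho-\rho^0|\le2|\ell|\max\{\rho,\rho^0\}$ and the Gaussian bounds to obtain
$$\vartheta(\tau)\lesssim\int_0^\tau\big(s^D|p|+s^{D-1}(s\vartheta+P)\big)\,ds.$$
Hence $\vartheta\lesssim\tau^DP$. With $\bar V=\int_0^\tau p$, and using $|u-y|\lesssim\tau^d\hat y$, we get
$$\ell=y\cdot\bar V_l+O(\hat y\tau^dP).$$
Expand $\sqrt\rho=\sqrt{\rho^0}e^\ell$ in (19). Radial symmetry gives
$$\bar z_l=\varsigma_l\bar V_l+O(\tau^DP+\tau^{-3/2}P^2)=\varsigma_l\bar V_l+O(\tau^DP),$$
where $\varsigma_l=\frac{c_d}D\int\sqrt{\rho^0}\,u^0\cdot y\,dy$ lies in $[0,C/\tau]$.

Put $\bar U=-\int_0^\tau K^{1/2}\bar z$, so that $\bar V=K^{1/2}\bar U$. Since $\varsigma_l\ge0$, we have $|\bar U|'\le C\tau^DP$. Thus $|\bar V|\lesssim\tau^dP$, and $P'=|p|\lesssim\tau^DP$. As $P(0)=0$, it follows that $p=0$.

*Step 3: monotonicity.* The differential equations in (17) now follow from (18). Put $a_1=-\partial_{|y|}\log\rho$ and $a_2=\partial_{|y|}\log q$. Then $a_1'=2qa_2$ and $a_2'=2\rho a_1$, with $a_1(0)=0<a_2(0)$. This proves the inequalities. ∎

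### A.5. Proof of Phase II

**Lemma A.8 (Trapping).** For each $\kappa\in(0,1)$ there is $T_\kappa$ such that the following holds for large $M$. Consider an inner neuron at a time $\tau_0\ge T_\kappa$.

1. If $\rho\ge(1+\kappa)q$, then $\rho(\tau)\ge\kappa\rho(\tau_0)/8$ at all later times, and $q\to0$.
2. If $q\ge(1+\kappa)\rho$, then $q(\tau)\ge\kappa q(\tau_0)/8$ at all later times, and $\rho\to0$.

*Proof.* Let $Q=|g|+|p|^2$. For any fixed small $\epsilon>0$ and large $M$, (16) shows that both $\dot\rho$ and $\dot q$ equal
$$-2\rho q+O(\epsilon\rho q+\epsilon^{-1}\rho Q).$$
Choose $\epsilon=c\kappa$, and put $\Gamma(\tau)=C_\kappa\int_{\tau_0}^\tau Q$ with $C_\kappa$ large. By (15), $\Gamma\le\kappa/8$ if $T_\kappa$ is large. Each of the quantities
$$(1+\Gamma)\rho-(1+\kappa/2)q,\qquad q-(1+\kappa/2-\Gamma)\rho$$
has difference quotient at least
$$\tfrac34\kappa\rho q+\tfrac12C_\kappa\rho Q-C(\epsilon\rho q+\epsilon^{-1}\rho Q)\ge0.$$
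This proves the lower bounds. If $\inf\rho>0$, then (16) and $p\to0$ imply $u\to0$. If $\inf q>0$, then (16) and $\int Q<\infty$ imply $\rho\to0$. ∎

To describe the remaining neurons, define
$$S=\frac{\log(\rho/q)}{2(\rho-q)}=\frac12\int_0^1\frac{ds}{s\rho+(1-s)q},\qquad\xi=\tau(\rho-q),\qquad\psi=\frac S\tau-1,\qquad\omega=\frac u{\sqrt{2q}}.$$
For positive $\rho,q$, the pair $(\xi,\psi)$ determines $(\tau\rho,\tau q)$, and
$$\rho/q=e^{2\xi(1+\psi)}.\tag{20}$$
Its Jacobian at $(\tau\rho,\tau q)=(\frac12,\frac12)$ is nonsingular, so it is a holomorphic coordinate system there.

Fix a real unit vector $\omega_0$. For $\omega$ near $\omega_0$, let $\eta$ consist of $\psi$ and the projection of $\omega$ onto $\omega_0^\perp$. We use maximum norms for these coordinates. Fix a small $\delta_0>0$, depending only on $d$, such that $(\xi,\eta)$ is a chart on the polydisc of radius $10\delta_0$.

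**Lemma A.9 (Separating surface).** For large $T$ and $M$, there is a holomorphic function $\Psi$ on $\{|\eta|<2\delta_0\}$, real on real arguments, with $|\Psi|\lesssim T^{-1/4}$ and the following property. Suppose that a neuron has $|\xi|,|\eta|\le\delta_0$ at time $T$, and put $\Phi=\xi-\Psi(\eta)$. Then, for $\tau\ge T$:

1. If $|\Phi|\le\delta_0T/\tau$, then $\rho(\tau)\asymp q(\tau)\asymp1/\tau$.
2. If the neuron is inner, then $\rho(\tau)+q(\tau)\gtrsim|\Phi|/T$.

*Proof.* The unperturbed system $\rho'=-2\rho q$, $u'=-\rho u$ conserves $\rho-q$ and $\omega$, and it satisfies $S'=1$. Doubling the time therefore maps $(\xi,\psi,\omega)$ to $(2\xi,\psi/2,\omega)$.

Put $T_i=2^iT$. Compare (16) with this system on $[T_i,T_{i+1}]$, in the variables $(T_i\rho,\sqrt{T_i}\,u)$ and the time $\tau/T_i$. By (15), the integrated perturbation, including discretization, is $O(T_i^{-1/4})$. Thus on the polydisc of radius $4\delta_0$, the true map has the form
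$$\xi_{i+1}=2\xi_i+R_i^1(\xi_i,\eta_i),\qquad\eta_{i+1}=\mathsf L\eta_i+R_i^2(\xi_i,\eta_i).$$
Here $\mathsf L$ is linear with norm at most one, and $R_i$ is holomorphic, real on real arguments, and $O(T_i^{-1/4})$. Cauchy's estimate gives the same bound for its Lipschitz constant on the polydisc of radius $3\delta_0$.

We use the classical Lyapunov–Perron method. For $|\eta|<2\delta_0$, consider
$$\xi_i^*=-\sum_{i'\ge i}2^{i-i'-1}R_{i'}^1(\xi_{i'}^*,\eta_{i'}^*),\qquad\eta_i^*=\mathsf L^i\eta+\sum_{i'<i}\mathsf L^{i-i'-1}R_{i'}^2(\xi_{i'}^*,\eta_{i'}^*).$$
For large $T$, the right sides define a contraction on sequences in the polydisc of radius $3\delta_0$. Its fixed point is an orbit. It is holomorphic in $\eta$ and satisfies $|\xi_i^*|\lesssim T^{-1/4}$. Set $\Psi(\eta)=\xi_0^*$.

Compare the given neuron with this orbit, up to and including the first $i$ with $|\xi_i|>2\delta_0$. Their distance starts at $|\Phi|$ and grows by at most the factor $2+CT_i^{-1/4}$ per interval. It is therefore $O(2^i|\Phi|)$. Substitution into the recursion gives
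$$\xi_i-\xi_i^*=2^i\Phi\,\big(1+O(T^{-1/4})\big).$$
This proves the first claim.

If $\Phi\ne0$, the first exit occurs at a time $T_i\asymp T/|\Phi|$. Until then, $\rho\asymp q\asymp1/\tau$. At the exit, (20) allows us to apply Lemma A.8 with $\kappa=\delta_0/4$. This proves the second claim. ∎

**Proposition A.10 (Counting).** Along the subsequence of Lemma A.7, there are constants $T,c,C$, possibly depending on the subsequence, such that for large $M$ and all $\tau\ge T$:

1. $\mathsf n(N^2\tau)\le C(N/\tau+L)$.
2. At least $cN/\tau-CL$ neurons have $\rho\asymp q\asymp1/\tau$.
3. Every neuron with $|y|\le c$ has $\rho\ge c$, and its $q$ tends to zero.

*Proof.* We work in one cluster.

*Step 1: the limit at time $T$.* For the limit (17), put $\Gamma(\tau)=2\int_1^\tau|g|$ and $\Gamma_\infty=\Gamma(\infty)$. Both
$$e^\Gamma\rho-e^{\Gamma_\infty}q\qquad\text{and}\qquad q-e^{\Gamma_\infty-\Gamma}\rho$$
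are nondecreasing. At $\tau=1$, the ratio $\rho/q$ decreases from $\infty$ to $0$ as $|y|$ increases. Hence there are radii $0<y_-<y_+$ such that $\inf_{\tau\ge1}\rho>0$ at $y_-$ and $\inf_{\tau\ge1}q>0$ at $y_+$. By (17), $\xi\to+\infty$ at $y_-$ and $\xi\to-\infty$ at $y_+$.

Since $|\rho\,\partial_\rho S|\le S$, we have $S'=1+O(|g|S)$. By (15), $\psi\to0$ uniformly on $y_-\le|y|\le y_+$. Fix a large $T$, and define
$$\Omega=\{y:|\xi(T,y)|\le\delta_0/2\}.$$
By (17), this is an annulus between the radii $y_-$ and $y_+$. On it, $|\psi|\le\delta_0/2$. By (20) and monotonicity, $|\log(\rho/q)|\ge\delta_0/2$ outside it.

Uniform convergence and Lemma A.8 now show that every inner neuron with label outside $\Omega$ has $\rho+q\ge c$ for all $\tau\ge T$. They also prove item 3.

*Step 2: transversality.* Cover $\Omega$ by finitely many narrow sectors, each with its own $\omega_0$. On a complex neighborhood of each sector, independent of $M$, define
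$$\Phi_M(y)=\xi_M(T,y)-\Psi_M(\eta_M(T,y))$$
using the test neurons and Lemma A.9. These functions are holomorphic and uniformly bounded.

For the limit, (17) gives
$$-\partial_{|y|}\xi=T\big(|\partial_{|y|}\rho|+|\partial_{|y|}q|\big)>0.$$
Since $\omega$ is constant on rays, $|\partial_{|y|}\eta|\le C|\partial_{|y|}\xi|$, with $C$ independent of $T$. Cauchy's estimate gives $|\nabla\Psi_M|\lesssim T^{-1/4}$, and it also gives convergence of the derivatives of $(\xi_M,\eta_M)$.

Thus, for our large $T$ and all large $M$, we have $-\partial_{|y|}\Phi_M\asymp1$ near the sector. Along each of its rays, $\Phi_M$ passes from above $\delta_0/4$ to below $-\delta_0/4$. The set $\{|\Phi_M|\le s\}$ therefore has volume $\asymp s$ for $s\le\delta_0/4$.

*Step 3: the count.* Cover each sector by finitely many small balls, independent of $M$, such that $\Phi_M$ is bounded and holomorphic on the complex balls of twice the radius. On each real ball, its Taylor polynomial of degree $\lfloor(\log M)^2\rfloor$ has error at most $1/M$.

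Condition (R2) is uniform over polynomials, so it applies although $\Phi_M$ depends on the initialization. The expected density of labels is $\asymp N$. Hence, for $s\le\delta_0/4$, the number of labels in these balls with $|\Phi_M|\le s$ lies between $cNs-CL$ and $C(Ns+L)$. Lemma A.9 and Step 1 now give items 1 and 2. For bounded $\tau$, item 1 follows directly from $\mathsf n\lesssim N$. ∎

### A.6. Completion of the Proof

Item 1 for $t\le t_1$ is Proposition A.5. For later times, first work along a subsequence as in Proposition A.10. Inserting $\mathsf n(t)\lesssim N^3/t+L$ into (14) gives
$$E\lesssim N^3t^{-5/2}+Lt^{-3/2}\qquad(t\ge t_1).$$
Each neuron in Proposition A.10(2) has $rG^*\asymp t^{-3/2}$. Therefore
$$E\ge(cN^3/t-CL)\,t^{-3/2}\qquad(t\ge TN^2).$$
For $t_1\le t\le TN^2$, monotonicity gives $E\asymp N^{-2}$. Since $L=o((\log M)^{2d})$, items 1–3 follow. Item 4 follows from Propositions A.5, A.6 and A.10(3), together with (R2).

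The constants in these conclusions, and in Proposition A.10(3), can be chosen uniformly over regular initializations, $\alpha\le\alpha_0$ and large $M$. Otherwise, choose for each integer $i$ a run with $M\ge i$ that violates a conclusion with the constants $C=i$, $T=i$ and $c=1/i$. Lemma A.7 supplies a subsequence on which fixed constants work, a contradiction. Lemma A.2 gives the probability bound.

Finally, any cancellation between opposite signs in $\nu_k$ involves a far neuron. Thus $0\le F(\Theta_k)-J(\nu_k)\le2\lambda m_{\rm far}\lesssim e^{-ct}$. ∎

## B. Proof of Theorem 4.1

We use a shooting argument. Start from an initialization that is regular with $L/4$ in place of $L$, and choose an inner neuron. Let its label vary along a segment from $0$ to a point of norm $R$. This moves its direction by $O(1/N)$ and changes each count in (R2) by at most one. All the resulting initializations are therefore regular.

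No activation pattern changes in any of these runs. Hence each iterate depends continuously on the label.

Fix $\kappa=1/2$. Let $\mathcal U_+$ be the set of labels for which the chosen neuron has $\rho>(1+\kappa)q$ at some time $\tau\ge T_\kappa$. Define $\mathcal U_-$ in the same way using $q>(1+\kappa)\rho$. Both sets are relatively open, and Lemma A.8 shows that they are disjoint.

The label $0$ belongs to $\mathcal U_+$ by the uniform form of Proposition A.10(3). The other endpoint belongs to $\mathcal U_-$ by Proposition A.6(2). Since the segment is connected, some label belongs to neither set.

For this label, $q\asymp\rho$ at all times $\tau\ge T_\kappa$. By (16), the difference quotient of $1/\rho$ is at most
$$C+C(|g|+|p|^2)/\rho.$$
Gronwall's inequality and (15) give $1/\rho(\tau)\lesssim1/\rho(T_\kappa)+\tau$. Hence this neuron alone contributes $rG^*\gtrsim t^{-3/2}$ for all sufficiently large $t$. The upper bound is Theorem 3.1(3), which was proved for every regular initialization. ∎

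## C. Proof of Proposition 2.2

Let $I=\{i:x_i\cdot\theta^\circ>0\}$ and $\Sigma=\frac1n\sum_{i\in I}x_ix_i^\top$. As $n\to\infty$, $\Sigma\to\mathrm I_d/(2d)$. Let $w_\lambda$ minimize
$$\tfrac12(w-\theta^\circ)^\top\Sigma(w-\theta^\circ)+\lambda|w|,$$
and put $\theta_\lambda=w_\lambda/|w_\lambda|$. For small $\lambda$, $\theta_\lambda$ lies in the open activation cell $\mathcal U$ of $\theta^\circ$, and $\Sigma(\theta^\circ-w_\lambda)=\lambda\theta_\lambda$.

For the measure $|w_\lambda|\delta_{\theta_\lambda}$, the residual correlation divided by $\lambda$ is
$$\Xi_\lambda(\theta)=\frac1n\sum_{i\in I}(x_i^\top\Sigma^{-1}\theta_\lambda)\sigma(\theta\cdot x_i)=\theta\cdot\theta_\lambda+\frac1n\sum_{i\in I}(x_i^\top\Sigma^{-1}\theta_\lambda)\sigma(-\theta\cdot x_i).$$
On $\mathcal U$, it equals $\theta\cdot\theta_\lambda$. Also $\Xi_\lambda\to\Xi_0$ uniformly as $\lambda\to0$. It therefore suffices to prove that $|\Xi_0(\theta)|<1$ for all $\theta\ne\theta^\circ$. Compactness of the complement of $\mathcal U$ then gives item 3 of Assumption 2.1 for small $\lambda$. Together with $\Xi_\lambda(\theta_\lambda)=1$, this certifies optimality. Items 1 and 2 are immediate.

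As $n\to\infty$, $\Xi_0$ converges uniformly to $2d\,\mathbb E[\sigma(\theta^\circ\cdot x)\sigma(\theta\cdot x)]$. By Cauchy–Schwarz, this lies in $[0,1)$ for $\theta\ne\theta^\circ$. This settles all angles $\varphi\ge\varphi_0$ from $\theta^\circ$, for any fixed $\varphi_0>0$.

For $\varphi\le\varphi_0$, only indices with $0<x_i\cdot\theta^\circ\le\varphi$ contribute to the last sum. Each term has absolute value at most $(2d\varphi_0+o(1))\varphi$.

By Daniels (1945), for any $A>1$, an empirical distribution function is everywhere at most $A$ times its continuous population distribution function with probability $1-1/A$. Applied to $|x_i\cdot\theta^\circ|$, this bounds the fraction of contributing indices by $C_dA\varphi$, simultaneously for all $\varphi$. Thus, for small $\varphi_0$ and large $n$,
$$|\Xi_0(\theta)-\cos\varphi|\le C_dA(2d\varphi_0+o(1))\varphi^2<1-\cos\varphi\qquad(0<\varphi\le\varphi_0).$$
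Letting $A\to\infty$ completes the proof. ∎
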